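# KKT Complexity below $\varepsilon^{-2}$ for First-Order Bilevel Optimization under Weak Lower-Level Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the $\delta$-relaxed Moreau-gap formulation of a smooth bilevel problem in $d$ variables whose lower level is only weakly convex. Alcantara, Inoue and Takeda compute an $\varepsilon$-KKT point of this formulation with $\widetilde O(\varepsilon^{-3})$ first-order oracle calls under the constraint qualification ENNAMCQ. We give a deterministic method that needs
$$O\big(\min\{\varepsilon^{-2},\ d^2\varepsilon^{-2+4/(d+1)}\}\big)$$
calls. The exponent is thus below two on every instance. The method needs a constraint qualification only where the constraint is active, and it returns an exactly feasible point with complementarity residual at most $\varepsilon^2$.

We also identify the best possible exponent under ENNAMCQ. In every dimension, and for both deterministic and randomized algorithms, it equals the exponent for finding a stationary point of a smooth function on $[0,1]^d$. Finally, for $d\ge4$, a variant of the method needs only $\widetilde O(\varepsilon^{-2+4/d})$ calls to the lower-level oracle.

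## 1 Introduction

Tuning hyperparameters, reweighting data and learning shared representations all lead to problems of the form
$$\min_{x\in X,\,y\in Y} f(x,y)\qquad\text{s.t.}\qquad y\in\operatorname*{arg\,min}_{u\in Y}g(x,u).$$
Here $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex, and $f,g$ are smooth and possibly nonconvex. We write $d=n+m\ge2$.

A nonconvex lower-level problem cannot in general be solved globally. One therefore replaces its optimality condition by a bound on the gap between $g$ and its Moreau envelope [7, 10, 11]. For a fixed positive bound $\delta$, Alcantara, Inoue and Takeda [1, Theorem 6 and Corollary 7] reach an $\varepsilon$-KKT point with $\widetilde O(\varepsilon^{-3})$ oracle calls. They leave open whether the rate can be improved and the constraint qualification weakened.

The natural benchmark is $O(\varepsilon^{-2})$. Single-level methods attain it when the constraints are regular and evaluated exactly [4, 12], and it is optimal if the dimension may grow with $1/\varepsilon$ [3]. A given bilevel problem, however, has a fixed dimension and a compact domain. This leads to the following question:

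> *What is the best exponent of $1/\varepsilon$ under the assumptions of [1], and is it smaller than two?*

### 1.1 Our approach and contributions

We work with an exact penalty and do not smooth it. A descent sequence is confined to a box, and the box is repeatedly cut along a hyperplane on which the penalty is certified to be too high to cross.

For smooth functions on a cube, this is the cut-and-flow scheme of Bubeck and Mikulincer [2]. It relies on the fact that a grid of mesh $h$ finds the minimum over a hyperplane up to $O(h^2)$. That fact fails for an exact penalty, where the error is of order $h$. We recover the quadratic error by taking one prox-linear step from every grid point. Such a step may leave the box, but we show that it can then be discarded.

Our contributions are as follows.

- **An exponent below two under a weaker condition.** Theorem 7 gives the exponent $2-4/(d+1)$ with a factor polynomial in $d$. The same method satisfies a dimension-free $O(\varepsilon^{-2})$ bound. Both bounds include all inner iterations and have no logarithmic factor.
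- **The optimal exponent.** Theorem 8 reduces the KKT problem to stationarity on the $d$-cube, and conversely, losing only a logarithm. If $f$ and the Moreau gap are strongly convex in $y$, the relevant dimension drops from $d$ to $n$.
- **Fewer lower-level calls.** The lower-level oracle needs to be queried finely only near the boundary of the feasible set. Theorem 10 uses this to save one further dimension in the exponent.

### 1.2 Related works

**Table 1.** Oracle calls for an $\varepsilon$-KKT point, with $\delta$ fixed. The quantity $\mathsf S_d$ is the complexity of stationarity on $[0,1]^d$.

| Method | Regularity | Complexity |
|---|---|---|
| IVSP [1] | ENNAMCQ | $\widetilde O(\varepsilon^{-3})$ |
| Single-level methods with exact constraint evaluations [4, 12] | bounded penalty, or strong MFCQ | $O(\varepsilon^{-2})$ |
| Theorem 7 | NNAMCQ | $O(\min\{\varepsilon^{-2},d^2\varepsilon^{-2+4/(d+1)}\})$ |
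| Theorem 8 | ENNAMCQ | $\widetilde O(\mathsf S_d(\Omega(\varepsilon)))$, optimal exponent |
| Theorem 10 ($d\ge4$) | NNAMCQ | $\widetilde O(\varepsilon^{-2+4/d})$ lower-level calls |

The Moreau envelope reformulation is due to Gao et al. [7]. MEHA [10] treats a penalized version, and TSP [11] seeks KKT points of the positive relaxation by a stochastic method.

Prox-linear steps and their $O(\varepsilon^{-2})$ analysis are classical [4, 6]. So are the use of the Moreau envelope of a weakly convex function as a smooth surrogate [5, 6] and the warm-starting of inner solves [9]. The dimension-free half of Theorem 7 combines these known ideas, and we do not regard it as the main contribution. The preprint [15] transfers the rates of unconstrained algorithms to inequality-constrained problems through local reformulations.

Dimension-dependent bounds for stationarity on a cube begin with Vavasis [13]. Cut and flow uses $O(d^3\log(d/\varepsilon)\,\varepsilon^{-2+4/(d+1)})$ queries [2, Theorem 3]. For $d=2$, the deterministic complexity is $\Theta(\varepsilon^{-1/2})$ [8, 13]. The preprint [14] determines the deterministic exponent on the cube for $d\ge4$ and the randomized exponent for $d\ge3$. These results concern an exactly evaluated smooth objective without functional constraints. We know of no earlier bound with exponent below two for the Moreau-gap formulation under Lipschitz gradients alone.

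## 2 Proposed method

### 2.1 Moreau-gap reformulation

Let $g(x,\cdot)$ be $\sigma$-weakly convex for all $x\in X$. Fix $\delta>0$ and $\rho>0$ with $m_\rho:=\rho^{-1}-\sigma>0$. For $w=(x,y)\in C:=X\times Y$, put
$$\psi_\rho(z;w)=g(x,z)+\tfrac1{2\rho}\|z-y\|^2,\qquad g_\rho(w)=\min_{z\in Y}\psi_\rho(z;w),$$
and let $z_\rho(w)$ be the minimizer. The problem studied in [1] and here is
$$\min_{w\in C}f(w)\qquad\text{s.t.}\qquad R(w):=g(w)-g_\rho(w)-\delta\le0. \tag{1}$$

Under Assumption 1 below, $z_\rho$ is Lipschitz and
$$\nabla R(w)=\nabla g(w)-\big(\nabla_xg(x,z_\rho(w)),\ \rho^{-1}(y-z_\rho(w))\big).$$
Moreover, $\nabla R$ is $L_R$-Lipschitz and bounded in norm by some $B_R$ on $C$ [1, Proposition 8].

### 2.2 Inexact Moreau envelope evaluations

An *$s$-evaluation* at $w$ finds $\tilde z\in Y$ with $\psi_\rho(\tilde z;w)-g_\rho(w)\le m_\rho s^2/2$. It then forms $\widetilde R$ and $\widetilde\nabla R$ by using $\tilde z$ in place of $z_\rho(w)$. With $L_a=(L_g^2+\rho^{-2})^{1/2}$, [1, Lemma 11] gives
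$$\|\tilde z-z_\rho(w)\|\le s,\qquad 0\le R(w)-\widetilde R\le \tfrac{m_\rho}2s^2,\qquad \|\widetilde\nabla R-\nabla R(w)\|\le L_as. \tag{2}$$

We compute $\tilde z$ by projected gradient with stepsize $1/L_\psi$, where $L_\psi=L_g+\rho^{-1}$. From a starting point $z^0$, the $j$th gradient mapping has norm at most $2L_\psi(1-m_\rho/L_\psi)^{j/2}\|z^0-z_\rho(w)\|$. A norm of at most $m_\rho s$ certifies the required accuracy [1, Lemmas 19 and 20 and their proofs]. An $s$-evaluation therefore costs $O(\log(2+\|z^0-z_\rho(w)\|/s))$ oracle calls.

Each evaluation starts from the output of the previous one. If that was an $s'$-evaluation at $w'$, the cost is
$$O\Big(\log\Big(2+\frac{s'+\|w-w'\|}{s}\Big)\Big). \tag{3}$$

### 2.3 A prox-linear step for the shifted exact penalty

Let $L_0=1+L_R+L_a+m_\rho$. For a penalty weight $\Lambda\ge1$, set $L=L_f+\Lambda L_0$. For a resolution $e\in(0,1/(8L)]$, define
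$$\nu=\frac{11Le^2}{\Lambda},\qquad P(u)=f(u)+\Lambda[R(u)+\nu]_+ .$$
The shift $\nu$ will make the output exactly feasible. Note that $Le^2\le1/64$.

The routine $\mathrm{Step}(w,s)$ performs an $s$-evaluation at $w$ and forms
$$\ell(u)=\widetilde R+\nu+\langle\widetilde\nabla R,u-w\rangle,$$
$$M(u)=f(w)+\langle\nabla f(w),u-w\rangle+\Lambda[\ell(u)]_++\tfrac L2\big(\|u-w\|^2+s^2\big).$$
With $\Pi_C$ the projection onto $C$, let
$$u(\lambda)=\Pi_C\big(w-(\nabla f(w)+\lambda\widetilde\nabla R)/L\big).$$
The routine finds $\lambda\in[0,\Lambda]$ such that $w^+=u(\lambda)$ satisfies
$$\Lambda[\ell(w^+)]_+-\lambda\ell(w^+)\le Ls^2. \tag{4}$$
It returns $w^+$, $\lambda$ and $U^+=M(w^+)$.

To find $\lambda$, take $\lambda=0$ if $\ell(u(0))\le0$, and take $\lambda=\Lambda$ if $\ell(u(\Lambda))\ge0$. Otherwise, bisect on the sign of $\ell(u(\lambda))$ until $|\ell(u(\lambda))|\le Ls^2/\Lambda$. This function of $\lambda$ is $(\|\widetilde\nabla R\|^2/L)$-Lipschitz, so the search uses $O(\log(2+1/s))$ projections and no oracle calls.

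### 2.4 Penalty cut-and-flow method

The method maintains a point $w$, an upper bound $U$ on $P(w)$, and an axis-parallel box $B\subset\mathbb R^d$. It has two subroutines.

- **Flow$(h)$.** Call $\mathrm{Step}(w,e)$. If $\|w^+-w\|\le4e$, the step is *short*, and the current run ends with $(w^+,\lambda)$. Otherwise set $(w,U)\leftarrow(w^+,U^+)$. Repeat until the squared lengths of the steps in this call sum to more than $20h^2$.
- **Scan$(G,h)$.** For each $v$ in the finite set $G$, call $\mathrm{Step}(\Pi_Cv,h)$. If $w^+\in\operatorname{int}B$ and $U^+<U$, set $(w,U)\leftarrow(w^+,U^+)$.

Let $D=\operatorname{diam}C$.

> **Algorithm 1 (penalty cut and flow).** Find a feasible point $w^0$ as in Appendix A.2. For $\Lambda=1,2,4,\dots$, perform the following *run*.
>
> Set $e=\varepsilon/(8L)$, $w=w^0$, $U=f(w^0)+\Lambda\nu$ and $B=w^0+[-D-1,D+1]^d$. Repeat the following *round* until a short step occurs.
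>
> 1. Let $b$ be the longest side length of $B$. Put $r=\sqrt d\,b/e$, $N=\max\{1,\lfloor r^{2/(d+1)}\rfloor\}$ and $h=\sqrt d\,b/N$.
> 2. Call Flow$(h)$.
> 3. Let $S$ be the section of $B$ that bisects a longest side. Divide each side of $S$ into $N$ equal parts. Let $G$ consist of the $N^{d-1}$ cell centers, ordered so that consecutive cells share a face. Call Scan$(G,h)$.
> 4. Call Flow$(h)$.
> 5. Cut $B$ along $S$ and keep the part containing $w$.
>
> If the run ends with $\lambda\le\Lambda/2$, return $(w^+,\lambda)$.

Step 4 pushes the penalty below all of its values on $S$. Step 2 ensures that a scan occurs only after enough descent to pay for it, which preserves the dimension-free bound.

## 3 Theoretical guarantees

### 3.1 Assumptions and stationarity measures

The standing assumption and the solution concept are those of [1].

**Assumption 1.** $X$ and $Y$ are nonempty compact convex sets. Both $f$ and $g$ are $C^1$ near $C$, with gradients that are Lipschitz on $C$ with constants $L_f$ and $L_g$.

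**Definition 2 (Approximate KKT point).** A point $w\in C$ is an $(\varepsilon_s,\varepsilon_f,\varepsilon_c)$-KKT point of (1) if some $\lambda\ge0$ satisfies
$$\Phi^{\rm s}(w,\lambda):=\operatorname{dist}\big(0,\nabla f(w)+\lambda\nabla R(w)+N_C(w)\big)\le\varepsilon_s,\qquad [R(w)]_+\le\varepsilon_f,\qquad|\lambda R(w)|\le\varepsilon_c .$$
It is an $\varepsilon$-KKT point if this holds with all three tolerances equal to $\varepsilon$.

**Definition 3 (Constraint qualifications).** Put $\kappa(w)=\operatorname{dist}(0,\nabla R(w)+N_C(w))$ for $w\in C$.

- *NNAMCQ* (the no-nonzero-abnormal-multiplier condition) holds if $\kappa>0$ on $\{R=0\}$. A number $\eta\in(0,1]$ is a *margin* if $\kappa\ge\eta$ on $\{|R|\le\eta\}$.
- *ENNAMCQ*, its extended form, holds if $\kappa>0$ on $\{R\ge0\}$. A number $\eta\in(0,1]$ is an *extended margin* if $\kappa\ge\eta$ on $\{R\ge-\eta\}$.

Each condition implies that the corresponding margin exists, and NNAMCQ is strictly weaker than ENNAMCQ (Appendix A.1). We write
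$$\Delta=\max_Cf-\min_Cf,\qquad M_f=\max_C\|\nabla f\|,\qquad \Lambda_*=\frac{\Delta+2M_f+2}{\eta}.$$
Upper bounds may be used in place of $\Delta$ and $M_f$.

An *oracle call* returns the value and gradient of $f$ (an upper-level call) or of $g$ (a lower-level call) at a point of $C$. The *data* are $L_f,L_g,\rho,\sigma,\delta,D$ and bounds on $\|\nabla f\|$ and $\|\nabla g\|$ over $C$.

### 3.2 Basic convergence properties

The first lemma compares a step with an arbitrary point of $C$. Its second inequality keeps steps from jumping over the walls of the box.

**Lemma 4 (Step estimates).** *For every $v\in C$, the output of $\mathrm{Step}(w,s)$ satisfies*
$$P(w^+)\le U^+\le P(v)+L\|v-w\|^2+2Ls^2-\tfrac L2\|v-w^+\|^2, \tag{5}$$
$$P(u)\le P(v)+L\|v-w\|^2+2Ls^2\qquad\text{for all }u\in[v,w^+]. \tag{6}$$

**Lemma 5 (Short steps).** *Suppose that $\mathrm{Step}(w,e)$ gives $\|w^+-w\|\le4e$. Then $\Phi^{\rm s}(w^+,\lambda)\le8Le$, and:*

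1. *if $\lambda\le\Lambda/2$, then $R(w^+)\le0$ and $|\lambda R(w^+)|\le11Le^2$;*
2. *if $\lambda>\Lambda/2$, then $R(w^+)\ge-1/\Lambda$.*

The invariant of the method is
$$w\in C\cap\operatorname{int}B,\qquad P(w)\le U,\qquad P>U+2Le^2\ \text{ on }C\cap\partial B. \tag{I}$$

**Lemma 6 (Trapping).**

1. *Under (I), every step of Flow has $w^+\in\operatorname{int}B$. A step that is not short preserves (I) and lowers $U$ by at least $\frac L4\|w^+-w\|^2$.*
2. *Scan$(G,h)$ preserves (I). Afterwards, $U\le P(u)+3Lh^2$ for every $u\in C\cap B$ with $\operatorname{dist}(u,G)\le h$.*
3. *The invariant (I) holds throughout every run of Algorithm 1.*

### 3.3 Complexity guarantees

**Theorem 7 (Overall first-order complexity).** *Suppose that Assumption 1 and NNAMCQ hold, and let $\eta$ be a margin. For every $\varepsilon\in(0,1]$, Algorithm 1 returns an $(\varepsilon,0,\varepsilon^2)$-KKT point of (1), with multiplier $\lambda\le\Lambda_*$, after*
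$$O\Big(\min\Big\{\frac1{\eta\varepsilon^{2}},\ \ d^2\Big(\frac1{\eta\varepsilon}\Big)^{2-\frac4{d+1}}\Big\}\Big)$$
*oracle calls. The number of projections exceeds this bound by at most a factor $O(\log(2/(\eta\varepsilon)))$. The hidden constants depend only on the data, and the algorithm does not need to know $\eta$.*

For $d=2,3,7$, the exponent is $2/3$, $1$ and $3/2$, respectively, compared with $3$ in [1].

To discuss optimality, let $\mathsf S_k(\varepsilon)$ be the least worst-case number of value-and-gradient queries needed to find $\xi$ with
$$\operatorname{dist}\big(0,\nabla F(\xi)+N_{[0,1]^k}(\xi)\big)\le\varepsilon,$$
where $F$ ranges over functions with $1$-Lipschitz gradient on $[0,1]^k$.

A *class* consists of all instances of (1) that satisfy Assumption 1 with given sets $X,Y$, given data and a given extended margin $\eta$. Every instance covered by [1, Theorem 6] belongs to a class. Let $\mathsf K(\varepsilon)$ be the least worst-case number of oracle calls needed to find an $\varepsilon$-KKT point on a class. In what follows, $\mathsf S_k$ and $\mathsf K$ refer either both to deterministic algorithms or both to randomized algorithms with success probability $2/3$.

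**Theorem 8 (Equivalence with stationarity on a cube).** *Let $0<\varepsilon<1/2$.*

1. *For every class there is a constant $c$ such that*
$$\mathsf K(\varepsilon)\le c\,\big(1+\mathsf S_d(\varepsilon/c)\big)\log(1/\varepsilon).$$
2. *Restrict a class to the instances in which $f(x,\cdot)$ and $R(x,\cdot)$ are $\mu_0$-strongly convex for all $x$, for a fixed $\mu_0>0$. Then part 1 holds with $\mathsf S_n$ in place of $\mathsf S_d$, and $c$ depends only on $n,\mu_0,\eta$ and the data.*
3. *For all $n,m\ge1$ there is a class with $\mathsf K(\varepsilon)\ge\mathsf S_d(\varepsilon)-1$.*

Define the *exponent* of a complexity $T$ as $\limsup_{\varepsilon\downarrow0}\log T(\varepsilon)/\log(1/\varepsilon)$. Parts 1 and 3 immediately give the following.

**Corollary 9 (Optimal exponent).** *For all $n,m\ge1$, the largest exponent of $\mathsf K$ over all classes equals the exponent of $\mathsf S_{n+m}$. This holds for deterministic and for randomized algorithms.*

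For $n=m=1$, the deterministic exponent is therefore exactly $1/2$, by [13] and [8, Theorem 4.2]. The cube exponents determined in [14] are likewise the optimal exponents for (1).

Part 2 applies to high-dimensional models with few hyperparameters; Appendix A.1 gives a ridge-type example. It yields $O(\log^2(1/\varepsilon))$ calls for $n=1$, since bisection gives $\mathsf S_1=O(\log(1/\varepsilon))$. It yields $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ calls for $n=2$. Neither bound depends on $m$.

The lower bound in part 3 is forced by upper-level calls. Lower-level calls can be made less frequent.

**Theorem 10 (Lower-level complexity).** *Let $d\ge4$ and $0<\varepsilon<1/2$.*

1. *Suppose that Assumption 1 and NNAMCQ hold and that a margin $\eta$ is known. A deterministic variant of Algorithm 1 returns an $(\varepsilon,0,\varepsilon^2)$-KKT point using $O(\varepsilon^{-2+4/d}\log(1/\varepsilon))$ lower-level calls and $O(\varepsilon^{-2+2/d})$ upper-level calls. The constants depend on $d$, $\eta$ and the data.*
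2. *There is a class with $m=1$ on which every algorithm needs at least $\mathsf S_{d-1}(2\varepsilon)-1$ lower-level calls. This holds even if $f$ is a known linear function and $g(x,\cdot)$ is strongly convex.*

The number $2-4/d$ is the cut-and-flow exponent in dimension $d-1$. A smaller deterministic lower-level exponent would therefore improve on [2] for the cube itself.

## 4 Conclusion

The $\widetilde O(\varepsilon^{-3})$ bound of [1] improves to $O(\varepsilon^{-2+4/(d+1)})$, with exact feasibility and under a weaker constraint qualification. Under the assumptions of [1], the optimal exponent is that of smooth stationarity on a cube of the same dimension.

The gain over $\varepsilon^{-2}$ is asymptotic and becomes small when $d$ is large. As in [1], $\delta$ is fixed. Our lower bounds are reductions from the cube problem, and we prove no new lower bound for that problem. We have not tested the methods numerically. Whether Theorem 8 holds under NNAMCQ alone remains open.

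## Appendix A Mathematical preliminaries

### A.1 Margins and examples

**Existence of margins.** If there is no margin, there are $w_j\in C$ and $n_j\in N_C(w_j)$ with $|R(w_j)|\le1/j$ and $\|\nabla R(w_j)+n_j\|<1/j$. Along a subsequence, $w_j\to\bar w$ and $n_j\to-\nabla R(\bar w)$. The graph of $N_C$ is closed, so $\kappa(\bar w)=0$. Since $R(\bar w)=0$, NNAMCQ fails. The same argument with $R(w_j)\ge-1/j$ treats extended margins.

**NNAMCQ without ENNAMCQ.** Let $X=[0,1]$, $Y=[0,\pi]$, $g(x,y)=\cos y$ and $\rho<1$. Then $z=z_\rho(w)$ solves $z-\rho\sin z=y$, and $\partial_yR=\sin z-\sin y$. The gap $g-g_\rho$ vanishes at the endpoints of $Y$ and is positive between them.

In the interior, $\partial_yR=0$ forces $z=\pi-y$. This holds at exactly one point, the maximizer of the gap. So for every $\delta$ below the maximal gap, NNAMCQ holds while ENNAMCQ fails at that maximizer.

**An example for Theorem 8(2).** Let $g(x,y)=\frac12y^\top A(x)y-q(x)^\top y$, with $A,q$ smooth and $A(x)\succeq\mu_gI\succ0$. Let $Y$ be a ball about the origin of radius at least $\max_X\|q\|/\mu_g$. Then $(I+\rho A)^{-1}(y+\rho q)$ lies in $Y$, so it equals $z_\rho(w)$. Consequently,
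$$\nabla^2_{yy}R=\rho A^2(I+\rho A)^{-1}\succeq\frac{\rho\mu_g^2}{1+\rho\mu_g}I .$$
ENNAMCQ holds because $g(x,\cdot)$ is strictly convex [1, Proposition 15]. Theorem 8(2) thus applies whenever the upper-level loss is uniformly strongly convex in $y$.

### A.2 A feasible starting point

Fix $x\in X$ and start from any $y\in Y$. Perform an $s$-evaluation at $(x,y)$ with $s^2=\delta/m_\rho$.

If $\widetilde R\le-\delta/2$, then $(x,y)$ is feasible by (2). Otherwise
$$g(x,\tilde z)\le\psi_\rho(\tilde z;x,y)<g(x,y)-\delta/2,$$
and we repeat with $y\leftarrow\tilde z$. This stops after at most $1+2D\max_C\|\nabla g\|/\delta$ evaluations. Its cost depends only on the data.

### A.3 Size of the nearly active set

**Lemma 11.** *Let $\eta$ be a margin and fix $c>0$. For $h>0$, every set $Z\subset\{u\in C:|R(u)|\le ch\}$ can be covered by $O((1+\operatorname{diam}Z/h)^{d-1})$ balls of radius $h$. The constant depends on $c,d,\eta$ and the data.*

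*Proof.* If $ch>\eta$, then $O(1)$ such balls cover $C$. Otherwise, split $Z$ into $O(1)$ pieces of diameter at most $\eta/(4L_0)$.

Fix a point $w$ in one piece. Then $\|\nabla R(w)\|\ge\kappa(w)\ge\eta$. Put $v=\nabla R(w)/\|\nabla R(w)\|$. For $u,u'$ in the piece, the gradient of $R$ on $[u,u']$ is within $\eta/4$ of $\nabla R(w)$. Hence
$$|\langle v,u-u'\rangle|\le\frac{2ch}{\eta}+\frac14\|u-u'\| .$$

If $\|u-u'\|\ge8ch/\eta$, projection onto $v^\perp$ therefore retains at least half of the distance. By packing in $v^\perp$, a maximal $(8ch/\eta)$-separated subset of the piece has $O((1+\operatorname{diam}Z/h)^{d-1})$ points. The balls of radius $8ch/\eta$ about these points cover the piece, and each is covered by $O(1)$ balls of radius $h$. ∎

## Appendix B Proofs of the theoretical results

### B.1 Lemmas 4 and 5: Step estimates and short steps

*Proof of Lemma 4.* Let $u\in C$ and $t=\|u-w\|$. By (2) and the smoothness of $R$,
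$$|R(u)+\nu-\ell(u)|\le\tfrac{L_R}2t^2+L_ast+\tfrac{m_\rho}2s^2\le\tfrac{L_0}2(t^2+s^2). \tag{7}$$
Since $[\cdot]_+$ is $1$-Lipschitz and $L=L_f+\Lambda L_0$, it follows that
$$P(u)\le M(u)\le P(u)+L(t^2+s^2). \tag{8}$$

Let $M_\lambda$ be $M$ with $\Lambda[\ell]_+$ replaced by $\lambda\ell$. Then $M_\lambda\le M$. The function $M_\lambda$ is $L$-strongly convex and is minimized over $C$ at $w^+$. By (4), $M_\lambda(w^+)\ge U^+-Ls^2$. Thus
$$M(v)\ge M_\lambda(v)\ge U^+-Ls^2+\tfrac L2\|v-w^+\|^2 .$$
Together with (8), this proves (5).

Finally, $M$ is convex, so $P\le M\le\max\{M(v),U^+\}$ on $[v,w^+]$. Now (6) follows from (5) and (8). ∎

*Proof of Lemma 5.* The projection defining $w^+$ gives
$$0\in\nabla f(w)+\lambda\widetilde\nabla R+L(w^+-w)+N_C(w^+).$$
Hence
$$\Phi^{\rm s}(w^+,\lambda)\le4L_fe+\Lambda(4L_R+L_a)e+4Le\le8Le .$$

Write $\ell^+=\ell(w^+)$ and $\gamma=Le^2/\Lambda$, so that $\nu=11\gamma$. By (7),
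$$|R(w^+)+11\gamma-\ell^+|\le\tfrac{17}2L_0e^2\le9\gamma. \tag{9}$$

If $\lambda\le\Lambda/2$, then (4) gives $\ell^+\le2\gamma$ and $|\lambda\ell^+|\le Le^2$. By (9), $R(w^+)\le0$ and
$$|\lambda R(w^+)|\le Le^2+\tfrac\Lambda2\cdot20\gamma=11Le^2 .$$

If $\lambda>\Lambda/2$, then (4) gives $\ell^+\ge-2\gamma$. So $R(w^+)\ge-22\gamma\ge-1/\Lambda$. ∎

### B.2 Lemma 6: Trapping

*Part 1.* By (6) with $v=w$, we have $P\le U+2Le^2$ on $[w,w^+]\subset C$. By (I), this segment misses $\partial B$, so $w^+\in\operatorname{int}B$. If $t=\|w^+-w\|>4e$, then (5) gives
$$P(w^+)\le U^+\le U+2Le^2-\tfrac L2t^2\le U-\tfrac L4t^2 .$$

*Part 2.* The acceptance rule preserves (I), because $P(w^+)\le U^+$.

Let $U$ denote the final value. Suppose that $P(u)+3Lh^2<U$ for some $u\in C\cap B$, and that $\|u-v\|\le h$ for some $v\in G$. Since $u\in C$, we also have $\|u-\Pi_Cv\|\le h$.

Consider the output of $\mathrm{Step}(\Pi_Cv,h)$. By (5) and (6), we have $U^+<U$, and $P<U$ on $[u,w^+]$. This segment starts in $B$ and misses $\partial B$, so $w^+\in\operatorname{int}B$. The candidate was therefore accepted. This forces $U\le U^+$, a contradiction.

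*Part 3.* Initially $C\cap\partial B=\varnothing$, and $P(w^0)\le U$ because $R(w^0)\le0$.

Consider a round. If $r\le4$, then $\operatorname{diam}B\le4e$, and the first step is short by part 1. If $r>4$, then $h=re/N\ge e$, and every point of $S$ is within $h$ of $G$. By part 2, $U\le P+3Lh^2$ on $C\cap S$ after step 3.

If step 4 is completed, it lowers $U$ by more than $5Lh^2$. Then
$$P>U+2Lh^2\ge U+2Le^2\qquad\text{on }C\cap S.$$
In particular $w\notin S$, and (I) holds for the new box. ∎

### B.3 Theorem 7: Overall first-order complexity

Put $\alpha=2-4/(d+1)\in[2/3,2)$.

**Cost of a round.** A round with $r\le4$ consists of one step. For $r>4$, we have $\frac12r^{2/(d+1)}\le N\le r^{2/(d+1)}$, and so
$$N^{d-1}\le r^\alpha\le h^2/e^2\le4r^\alpha. \tag{10}$$

We count the evaluations with (3).

- *The first evaluation of a subroutine.* The preceding evaluation was made at distance $O(re)$ and had accuracy at most $\max\{1,r\}e$. Indeed, the current and previous boxes have diameter at most $2re$, and $\|\Pi_Cv-w\|\le\|v-w\|\le re$ for $v\in G$. At the start of a run, we use $\|z^0-z_\rho(w)\|\le D\le re$ instead. The cost is $O(\log(2+r))$.
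- *A later evaluation in Scan.* The preceding point is within distance $h$, so the cost is $O(1)$.
- *A later evaluation in Flow.* It follows a step of length $t>4e$ and costs $O(t^2/e^2)$. The steps counted in this way satisfy $\sum t^2\le20h^2$.

By (10), a round with $r>4$ costs $O(r^\alpha)$. A round with $r\le4$ costs $O(1)$.

**Dimension-dependent cost of a run.** The value of $r$ halves every $d$ rounds. It starts at
$$r_0=2\sqrt d\,(D+1)/e=O(\sqrt d\,\Lambda/\varepsilon).$$
The run therefore ends, and its cost is $O(d\,r_0^\alpha)=O(d^2(\Lambda/\varepsilon)^\alpha)$.

**Dimension-free cost of a run.** The value $U$ never increases, and it stays between $\min_Cf$ and $f(w^0)+1$. By Lemma 6(1), the lengths of all non-short Flow steps satisfy
$$\sum\frac{t^2}{e^2}\le\frac{4(\Delta+1)}{Le^2}=O(\Lambda/\varepsilon^2). \tag{11}$$

If a round completes step 2, that step contributes more than $20h^2/e^2\ge20r^\alpha$ to (11). All such rounds together therefore cost $O(\Lambda/\varepsilon^2)$.

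At most one other round occurs, and it consists of an unfinished Flow. Its first evaluation costs $O(\log(2+D/e))$, and the remaining ones are covered by (11). The run thus costs $O(\Lambda/\varepsilon^2)$.

**Finite penalty stabilization.** Suppose that a run with $\Lambda\ge\Lambda_*$ ends with $\lambda>\Lambda/2$. By (5) with $v=w$,
$$P(w^+)\le f(w^0)+13Le^2,$$
so $R(w^+)\le(\Delta+1)/\Lambda\le\eta$. By Lemma 5, $R(w^+)\ge-\eta$ and $\Phi^{\rm s}(w^+,\lambda)\le\varepsilon$. Since $N_C(w^+)$ is a cone,
$$\kappa(w^+)\le\frac{M_f+\varepsilon}{\lambda}<\frac{2(M_f+1)}{\Lambda}\le\eta. \tag{12}$$
This contradicts the definition of a margin.

The algorithm therefore returns during a run with $\Lambda<2\Lambda_*$, and then $\lambda\le\Lambda/2<\Lambda_*$. By Lemma 5, the output is feasible, has $\Phi^{\rm s}\le\varepsilon$, and satisfies $|\lambda R|\le11Le^2\le\varepsilon^2$.

Both cost bounds sum geometrically over $\Lambda=1,2,4,\dots$, and $\Lambda_*=O(1/\eta)$. This gives the oracle bound. Each inner iteration uses one projection and each Step uses $O(\log(2+1/e))$ more, which gives the projection bound. ∎

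### B.4 Theorem 8: Equivalence with stationarity on a cube

We prove parts 1 and 2 together. Fix $\Lambda=\Lambda_*$, computed from the bounds of the class. For part 1, let $k=d$ and let $\pi$ be the identity. For part 2, let $k=n$ and $\pi(x,y)=x$. Hidden constants may depend on $k,\eta,\mu_0$ and the data. They do not depend on the resolution $e$, which is chosen at the end.

**Step 1: convexification.** We claim that there are constants $\beta>0$ and $\mu\in(0,1]$, independent of $\nu$, such that $P+\frac\beta2\|\pi\cdot\|^2$ is $\mu$-strongly convex on $C$.

For any function $q$, we have $[R+\nu]_++q=\max\{R+\nu+q,\ q\}$. It therefore suffices to make both $f$ and $R$ strongly convex by adding a multiple of $\|\pi\cdot\|^2$. In part 1, this follows from smoothness.

In part 2, let $\varphi\in\{f,R\}$ have an $L_\varphi$-Lipschitz gradient. Passing through the point $(x',y)\in C$ gives
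$$\begin{aligned}
\langle\nabla\varphi(w)-\nabla\varphi(w'),w-w'\rangle
&\ge\mu_0\|y-y'\|^2-2L_\varphi\|x-x'\|\|y-y'\|-L_\varphi\|x-x'\|^2\\
&\ge\tfrac{\mu_0}2\|y-y'\|^2-\big(L_\varphi+2L_\varphi^2/\mu_0\big)\|x-x'\|^2 .
\end{aligned}$$
This proves the claim.

**Step 2: a smooth envelope.** For $a\in\mathbb R^k$, define
$$f_a=f+\beta\|\pi\cdot-a\|^2,\qquad P_a=f_a+\Lambda[R+\nu]_+,\qquad E(a)=\min_CP_a .$$
Let $p(a)$ be the unique minimizer. By Danskin's theorem, $\nabla E(a)=2\beta(a-\pi p(a))$. The optimality conditions at $a$ and $a'$, together with Step 1, give
$$\beta\|\pi p(a)-\pi p(a')\|^2\le2\beta\langle a-a',\pi p(a)-\pi p(a')\rangle .$$
So $\pi p$ is $2$-Lipschitz, and $\nabla E$ is $6\beta$-Lipschitz.

Let $Q\subset\mathbb R^k$ be a cube of side $2D+2$ containing $\pi C$. We only use points $a$ within distance $\sqrt k$ of $Q$.

**Step 3: evaluating the envelope.** Apply Section 2.3 with $f_a$ in place of $f$. Thus $L=L_f+2\beta+\Lambda L_0$ and $\nu=11Le^2/\Lambda$. Put
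$$\theta=\mu/(4L),\qquad s_j=\max\{e,(1-\theta/4)^{j/2}\}.$$
Starting from a fixed $w_0\in C$ and a fixed inner starting point, let $(w_{j+1},U_{j+1})$ be the output of $\mathrm{Step}(w_j,s_j)$.

Write $\Gamma_j=P_a(w_j)-E(a)$, so that $\|w_j-p(a)\|^2\le2\Gamma_j/\mu$. Apply (5) with $v=w_j+\theta(p(a)-w_j)$ and use the convexity of $P_a$:
$$\Gamma_{j+1}\le U_{j+1}-E(a)\le\big(1-\theta+2L\theta^2/\mu\big)\Gamma_j+2Ls_j^2=(1-\theta/2)\Gamma_j+2Ls_j^2 .$$
By induction, $\Gamma_j\le As_j^2$ with $A=\max\{\Gamma_0,8L/\theta\}=O(1)$. Hence $\|w_{j+1}-w_j\|=O(s_j)$, and every evaluation costs $O(1)$ by (3).

After $O(\log(1/e))$ steps, we have $s_j=e$. Continue until a step is short. By (5), every other step lowers $\Gamma_j$ by at least $4Le^2$, so this takes $O(1)$ further steps.

Let $(w_a,\lambda_a,U_a)$ be the output of the short step. It is a deterministic function of $a$, it costs $O(\log(1/e))$ oracle calls, and
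$$\|w_a-p(a)\|=O(e),\qquad |U_a-E(a)|=O(e^2). \tag{13}$$

**Step 4: an exactly evaluable surrogate.** An algorithm for the cube expects exact answers from one fixed smooth function. We build such a function by Whitney's device of gluing affine pieces.

Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)=1$. For $v\in e\mathbb Z^k$, put
$$\chi_v(a)=\prod_{i=1}^k\chi\Big(\frac{a_i-v_i}{e}\Big),\qquad E_v(a)=U_v+2\beta\langle v-\pi w_v,\,a-v\rangle,\qquad \widehat E=\sum_v\chi_vE_v .$$
On the support of $\chi_v$, Step 2 and (13) give $|E_v-E|=O(e^2)$ and $\|\nabla E_v-\nabla E\|=O(e)$. Since $\sum_v\chi_v=1$,
$$\nabla\widehat E-\nabla E=\sum_v\big[(E_v-E)\nabla\chi_v+\chi_v(\nabla E_v-\nabla E)\big],$$
$$\nabla^2\widehat E=\sum_v\big[(E_v-E)\nabla^2\chi_v+\nabla\chi_v(\nabla E_v-\nabla E)^\top+(\nabla E_v-\nabla E)\nabla\chi_v^\top\big].$$

At most $2^k$ terms contribute at any point. Also $\|\nabla\chi_v\|=O(1/e)$ and $\|\nabla^2\chi_v\|=O(1/e^2)$. Therefore, on $Q$,
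$$\|\nabla\widehat E-\nabla E\|=O(e),\qquad\|\nabla^2\widehat E\|=O(1).$$
The function $\widehat E$ does not depend on the order of the queries. Its exact value and gradient at one point cost $O(\log(1/e))$ oracle calls.

**Step 5: recovering a KKT point.** Rescale $Q$ and $\widehat E$ by constants and run an optimal algorithm for the cube. With $\mathsf S_k(e)$ queries, it finds $a\in Q$ such that $\|\nabla E(a)+\zeta\|=O(e)$ for some $\zeta\in N_Q(a)$.

Since $\pi p(a)\in Q$, we have $\langle\zeta,\nabla E(a)\rangle\ge0$. Thus $\|\nabla E(a)\|=O(e)$.

Run Step 3 once more at $a$. By (13),
$$\|\nabla f_a(w_a)-\nabla f(w_a)\|=2\beta\|\pi w_a-a\|=O(e).$$
Lemma 5, applied to $f_a$, now shows that the residual for the original objective satisfies $\Phi^{\rm s}(w_a,\lambda_a)\le c'e$ for a constant $c'\ge8L$. Choose $e=\varepsilon/c'$.

If $\lambda_a>\Lambda/2$, then $R(w_a)\ge-\eta$ by Lemma 5, and $\kappa(w_a)<\eta$ as in (12). This is impossible for an extended margin. So $\lambda_a\le\Lambda/2$, and $w_a$ is an $(\varepsilon,0,\varepsilon^2)$-KKT point. This proves parts 1 and 2.

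**Part 3.** Let $F$ have a $1$-Lipschitz gradient on $[0,1]^k$. We first normalize it using one query at the origin.

Subtract $F(0)$. Whenever $|\partial_iF(0)|>\sqrt k+1$, subtract a multiple of $\xi_i$ that reduces this magnitude to $\sqrt k+1$ and keeps its sign. Both before and after the change, $\partial_iF$ has that sign and magnitude at least $1$ on the whole cube. For tolerances below $1$, the coordinate $\xi_i$ must then lie at the endpoint where its residual vanishes. So the approximate stationary points are unchanged, and we may assume
$$\|\nabla F\|\le3k,\qquad |F|\le3k^{3/2}. \tag{14}$$

Now take $k=d$, $C=[0,1]^d$, $f=F$, $g=0$, $\sigma=0$ and $\rho=\delta=1$. Then $R\equiv-1$, so $1/2$ is an extended margin. Every $\varepsilon$-KKT point is an $\varepsilon$-stationary point of $F$. ∎

### B.5 Theorem 10: Lower-level complexity

Use a single run with $\Lambda=2\Lambda_*$, initialized as in Algorithm 1. The next lemma allows us to ignore the clearly infeasible part of a section.

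**Lemma 12.** *Suppose that (I) holds, that $U\le f(w^0)+\Lambda\nu$, and that $U\le\min_{C\cap B}P+\omega$ for some $\omega\ge0$. Then every $u\in C\cap B$ with $P(u)\le U$ satisfies $R(u)+\nu\le2\omega/\Lambda$.*

*Proof.* We may assume $R(u)>-\nu$. Put $\varphi=f+\frac\Lambda2R$. Let $v$ minimize $R$ over the nonempty compact set
$$\{v'\in C\cap B:\ \varphi(v')\le\varphi(u),\ \ -\nu\le R(v')\le R(u)\}.$$
On this set, $P=\varphi+\frac\Lambda2R+\Lambda\nu$. Hence
$$P(v)\le P(u)-\tfrac\Lambda2\big(R(u)-R(v)\big)\le U. \tag{15}$$
It follows that $v\in\operatorname{int}B$ and $-\eta\le-\nu\le R(v)\le\Delta/\Lambda\le\eta$. So $\kappa(v)\ge\eta$.

The number $\kappa(v)$ is the norm of the projection of $-\nabla R(v)$ onto the tangent cone of $C$ at $v$. There is therefore a unit feasible direction along which $R$ has slope at most $-\eta/2$. Along it, $\varphi$ has slope at most $M_f-\Lambda\eta/4<0$.

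If $R(v)>-\nu$, a small move in this direction contradicts the choice of $v$. Thus $R(v)=-\nu$, and (15) gives
$$\tfrac\Lambda2(R(u)+\nu)\le P(u)-P(v)\le\omega .\qquad∎$$

**The modified round.** With $b$ and $r$ as in Algorithm 1, put
$$N=\max\{1,\lfloor r^{2/d}\rfloor\},\qquad h=\frac{\sqrt d\,b}{N},\qquad s=\frac{\sqrt d\,b}{\sqrt N},\qquad \tau=7Ls^2+B_Rh+\nu .$$
Keep steps 2, 4 and 5. As before, step 3 is reached only when $r>4$, and then $h\ge e$. Since $s^2=\sqrt d\,bh$ and $\nu=O(e^2)$, we have $\tau=O(h)$. Replace step 3 by the following three operations.

(a) Divide $B$ into $\lceil\sqrt N\rceil^d$ congruent cells, and call Scan on their centers with accuracy $s$. For $v\in B$, let $\widehat R(v)=\ell(\Pi_Cv)-\nu$, where $\ell$ is the affine model computed for a cell containing $v$. By (7) and the nonexpansiveness of $\Pi_C$,
$$|\widehat R(v)-R(\Pi_Cv)|\le L_0s^2\le Ls^2. \tag{16}$$

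(b) Consider $N$ parallel sections across a longest side of $B$, spaced $b/(3N)$ apart within its middle third. Give each the grid of $N^{d-1}$ cell centers. Call a grid point $v$ with $\operatorname{dist}(v,C)\le h$ *inactive* if $\widehat R(v)<-\tau$, and *uncertain* if $|\widehat R(v)|\le\tau$. Choose a section $S$ with the fewest uncertain points. This uses no oracle calls.

(c) At each uncertain point $v$ of $S$, call $\mathrm{Step}(\Pi_Cv,h)$. At each inactive point $v$ of $S$, let $w^+$ minimize $\langle\nabla f(\Pi_Cv),\cdot\rangle$ over the known convex set
$$C_v=\{u\in C:\|u-\Pi_Cv\|\le h\},$$
and put $U^+=f(w^+)$. Accept candidates of both kinds by the rule of Scan. Skip all other grid points.

**Correctness.** Let $v$ be inactive. By (16) and the choice of $\tau$, we have $R+\nu<0$ on $C_v$. Hence $P=f$ there, and in particular $U^+=P(w^+)$.

On $C_v$, the function $f$ differs from its linearization at $\Pi_Cv$ by at most $L_fh^2/2$. So for every $u\in C_v$,
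$$P\le P(u)+Lh^2\qquad\text{on }[u,w^+]. \tag{17}$$

We claim that $U\le P+3Lh^2$ on $C\cap S$ after (c). Suppose that this fails at $u$, and let $v$ be a grid point of $S$ within $h$ of $u$. Then $\operatorname{dist}(v,C)\le h$ and $u\in C_v$.

By Lemma 6(2), operation (a) ensures $U\le\min_{C\cap B}P+3Ls^2$. Lemma 12 then gives $R(u)\le6Ls^2$. By (16),
$$\widehat R(v)\le7Ls^2+B_Rh\le\tau .$$
So $v$ is inactive or uncertain, and it produced a candidate. By (17), or by (5) and (6), this candidate has $U^+<U$, and $P<U$ on $[u,w^+]$. As in Lemma 6(2), it lies in $\operatorname{int}B$ and was accepted, a contradiction.

The proof of Lemma 6(3) now shows that (I) is maintained. By the argument leading to (12), the run ends with $\lambda\le\Lambda/2$. Its output is therefore an $(\varepsilon,0,\varepsilon^2)$-KKT point.

**Counting.** Cutting a longest side in its middle third keeps every side at least one third as long as the longest. So the grid points of all $N$ sections are at least $b/(3N)=h/(3\sqrt d)$ apart.

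Each uncertain point lies within $h$ of
$$Z=\{u\in C:\ |R(u)|\le2\tau,\ \operatorname{dist}(u,B)\le h\}.$$
This set has diameter $O(Nh)$. By Lemma 11, there are $O(N^{d-1})$ uncertain points in total. The chosen section therefore has $O(N^{d-2})$ of them.

Since $d/2\le d-2$, a round performs
$$O\big(N^{d/2}+N^{d-2}+h^2/e^2\big)=O(r^{2-4/d})$$
Moreau evaluations, each costing $O(\log(1/\varepsilon))$ lower-level calls. It makes $O(N^{d-1}+h^2/e^2)=O(r^{2-2/d})$ upper-level calls.

Every $d$ rounds, $r$ shrinks to at most $2/3$ of its value, and initially $r=O(1/\varepsilon)$. Summing over the rounds proves part 1.

**Part 2.** Let $k=d-1$ and let $F$ be normalized as in (14). Take $X=[0,1]^k$, $Y=[-3k^{3/2}-2,\ 3k^{3/2}+2]$ and
$$f(x,y)=y,\qquad g(x,y)=\tfrac12(y-F(x))^2,\qquad\rho=1,\qquad\sigma=0,\qquad\delta=\tfrac14 .$$
The data are bounded in terms of $d$. With $t=y-F(x)$, we have
$$z_\rho(w)=\frac{y+F(x)}2,\qquad R=\frac{t^2-1}4,\qquad\nabla R=\frac t2\,(-\nabla F(x),1).$$
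If $R\ge-1/8$, then $|t|/2\ge1/3$. At either endpoint of $Y$, the outward normal has the sign of $t$. So $1/8$ is an extended margin.

At an $\varepsilon$-KKT point, $t^2\le1+4\varepsilon<4$, so $y$ is interior to $Y$. The $y$-component of stationarity gives $-\lambda t/2\ge1-\varepsilon>1/2$. The $x$-component then gives
$$\operatorname{dist}(0,\nabla F(x)+N_X(x))\le2\varepsilon .$$
Each lower-level call is simulated by one query to $F$, and the normalization uses one more. This proves part 2. ∎
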